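# On the number and spacing of actuators in causal feedback stabilisation of the Cahn–Hilliard equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which actuators can keep solutions of the cubic Cahn–Hilliard equation with interface parameter $\nu$, on a convex domain in dimension $d\le3$, close to forced target trajectories. The actuators are fixed but arbitrary. The control law may be nonlinear and may use the full state and the past of the target, but not its future. It must bound small errors by a multiple of the initial error, uniformly over the targets. For targets with $|y_r|,\sqrt\nu|\nabla y_r|\le\delta\le1/2$ and no bound on time derivatives, the least number of actuators has order $\nu^{-d/2}$ for fixed $\delta$ and $\nu\to0$. Even under Gevrey bounds of order $s>4$ in time, the actuators cannot all vanish on a ball of radius $C\sqrt\nu\log(1/\delta)$. On the cube and for small $\delta$, this radius has the optimal order. The exponent $4$ is sharp: for $s<4$, distributed controls may leave out any interior ball.

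**Keywords:** Cahn–Hilliard equation, trajectory tracking, finite-dimensional feedback, causality, lower bounds, Gevrey classes

## 1. Introduction

The Cahn–Hilliard equation describes the separation of a conserved mixture into two phases. Egger, Fritz, Kunisch and Rodrigues [7] showed that one static feedback of finite rank stabilises it towards all targets in a ball of $L^\infty(W^{1,\infty})$. Their actuators are spread over the whole domain, and their number grows as $\nu$ decreases. We ask how far another design could improve on these two features without knowing the target in advance.

### 1.1. Related work

The feedback in [7] follows Azouani and Titi [1]. For fixed target size, its spectral condition requires at least of order $\nu^{-d/2}$ actuators; see [7, (30)] for $d=2$. This is the number of unstable modes of the zero state, but that number is not an obstruction in general. Bhan, Krstic and Shi [5] use two inputs for a Kuramoto–Sivashinsky equation with steady anti-diffusion of any size.

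Localised controls also work for a known target. Barbu et al. [3] stabilised steady states of a Cahn–Hilliard system, and Guzmán [11] proved local controllability to trajectories from an interval. Barbu, Rodrigues and Shirikyan [4] stabilised nonstationary Navier–Stokes flows by localised feedback computed from the future of the target. Gevrey regularity in time is a familiar hypothesis in backstepping [15].

The closest negative results that we know in the literature concern the heat equation. Karafyllis and Krstic [13, Theorem 3.3] limited the disturbance gain attainable by linear boundary feedback. Huang and Liu [12] disproved null controllability of a stochastic heat equation by one localised drift control, whereas Lü and Wang [14] obtained it for analytic noise coefficients. Our equation is deterministic, and the only unknown is the future of a small smooth target.

### 1.2. Problem setting

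Let the state $y$ and the target $y_r$ solve the Cahn–Hilliard equation with the same forcing, and let a control $u$ act on $y$. The error $z=y-y_r$ satisfies
$$
\partial_tz+\nu\Delta^2z-\Delta\big(\varphi(y_r+z)-\varphi(y_r)\big)=u\ \text{ in }\Omega,\qquad \partial_nz=\partial_n\Delta z=0\ \text{ on }\partial\Omega. \tag{1}
$$
As in [7], every smooth function with these boundary conditions is a target for a suitable forcing. The control takes values in a fixed space $U$, the span of the actuators.

### 1.3. Notation and main results

We write $H_n^2=\{v\in H^2(\Omega):\partial_nv=0\}$, $H_n^{-2}$ for its dual, and $\|\cdot\|$ for the $L^2$ norm. Weak solutions lie locally in time in $L^\infty(L^2)\cap L^2(H_n^2)$.

**Assumption 1.1.** The domain $\Omega\subset\mathbb R^d$, $d\le3$, is bounded and convex, $\varphi(y)=y^3-y$, $0<\nu\le1$, $0<\delta\le1/2$, and $m\ge1$ is an integer.

For $1<s<\infty$, let $\mathcal Y_\delta^s$ consist of the smooth functions on $\overline\Omega\times[0,\infty)$ that are constant near $\partial\Omega$ and satisfy
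$$
\nu^{j+l/2}|\partial_t^j\nabla^ly_r|\le\delta\,(j!)^s\qquad(j\ge0,\ 0\le l\le m).
$$
For $\mathcal Y_\delta^\infty$ we keep only the conditions with $j=0$. Unless stated otherwise, $c,C>0$ depend only on $d,m,s$.

**Definition 1.2.** A closed subspace $U\subset H_n^{-2}$ is *causally stabilising* for a class $\mathcal Y$ if the following holds for some $K,\eta>0$. To each $y_r\in\mathcal Y$ and each $z_0$ with $\|z_0\|\le\eta$ one can assign a weak solution of (1), with $z(0)=z_0$ and $u\in L^1_{\rm loc}([0,\infty);U)$, such that

1. targets that agree on $[0,t]$ give, for the same $z_0$, solutions that agree on $[0,t]$;
2. $\|z(t)\|+\|z\|_{L^2(t,t+1;H^2)}\le K\|z_0\|$ for all $t\ge0$.

No decay is required, and $K,\eta$ may depend on $\nu,\delta,U$ in any way.

**Theorem 1.3.** *Let Assumption 1.1 hold and let $U$ be causally stabilising for $\mathcal Y_\delta^\infty$. For every ball $Q\subset\Omega$ of radius $\varrho\ge C\sqrt\nu\log(1/\delta)$, the restrictions of the actuators to $Q$ satisfy*
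$$
\dim U|_Q\ \ge\ c\,(\varrho/\sqrt\nu)^{d}\,\big(\log(1/\delta)\big)^{-4d}.
$$

Gaps between the actuators remain forbidden when all time derivatives of the target are controlled.

**Theorem 1.4.** *Let Assumption 1.1 hold and $4<s<\infty$. If all elements of $U$ vanish on a ball $Q\subset\Omega$ of radius at least $C\sqrt\nu\log(1/\delta)$, then $U$ is not causally stabilising for $\mathcal Y_\delta^s$.*

The next result gives the matching upper bounds.

**Theorem 1.5.** *Under Assumption 1.1 the following hold, in each case with exponential decay of small errors.*

*(a) Some $U$ with $\dim U\le C_\Omega\nu^{-d/2}$ is causally stabilising for $\mathcal Y_\delta^\infty$.*

*(b) Let $\Omega=(0,1)^d$, $\delta\le c$, and $M\in\mathbb N$ with $1/M\le c\sqrt\nu\log(1/\delta)$. Then the actuators in (a) can be chosen to vanish on the slabs $\{\cos(2\pi Mx_1)<0\}$.*

*(c) If $1<s<4$ and $Q$ is any ball with $\overline Q\subset\Omega$, then $U=\{u\in L^2(\Omega):u|_Q=0\}$ is causally stabilising for $\mathcal Y_\delta^s$.*

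**Remark 1.6.** Our targets are admissible in [7] with $R=2\delta/\sqrt\nu$. Consider a linear feedback $u=-\mathcal Fz$ of finite rank, with no sign condition, that yields property 2 for all targets of size $R$. For small $\nu$, Theorem 1.3 and Remark 2.2 give
$$
\operatorname{rank}\mathcal F\ge c_\Omega\nu^{-d/2}\ \text{ if }R=\nu^{-1/2},\qquad \operatorname{rank}\mathcal F\ge c_\Omega\nu^{-d/2}|\log\nu|^{-4d}\ \text{ if }R=1.
$$
For point actuators at arbitrary positions and fixed $\delta$, Theorem 1.4 forces the order $\nu^{-d/2}$ even for Gevrey targets with $s>4$.

We do not claim that the exponent $4d$ is optimal. We also leave open the case $s=4$, and whether Theorem 1.3 holds for finite $s>4$.

### 1.4. Outline of the manuscript

Sections 2 and 3 prove the lower bounds. In both, a small change of the target forces a weighted norm of the error to exceed its supremum over all targets. Section 4 constructs the controls for Theorem 1.5. Section 5 gives a discretisation in which the obstruction disappears.

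## 2. Proof of Theorem 1.3

The first two subsections are also used for Theorem 1.4.

### 2.1. Linearisation

Put $y_*=\delta/2$ and $\kappa=(1-3y_*^2)/2\in[1/3,1/2]$. In Sections 2 and 3 we measure length in units of $\sqrt{\nu/\kappa}$ and time in units of $\nu/\kappa^2$. The linearisation of (1) at $y_r=(y_*^2+\kappa a/3)^{1/2}$ is
$$
\partial_tz+Az=\Delta(az)+u,\qquad A=\Delta^2+2\Delta. \tag{2}
$$

Let $L=L_0\log(1/\delta)$. The large constant $L_0\ge2$ is fixed last, and the other constants in the proofs do not depend on it. Let $\mathcal V$ be the set of compactly supported functions on $Q\times\mathbb R$ that are smooth apart from finitely many jumps in time and satisfy $\|v(t)\|_{C^m}\le e^{-L}$.

For $s=\infty$ set $\mathcal A=\mathcal V$. For $s<\infty$ set $\mathcal A=k*\mathcal V$, where the convolution is in time and $k$ is the convolution of the exponential probability densities on $(0,\infty)$ with rates $j^s/4$, $j\ge1$.

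Convolution with an exponential density of rate $\lambda$, followed by differentiation, has norm at most $2\lambda$ on $L^\infty$. For $s<\infty$ we therefore have
$$
\|\partial_t^ja\|_{C^m}\le2^{-j}(j!)^se^{-L}.
$$
The norm $\sum_j(j!)^{-s}\sup_t\|\partial_t^ja\|_{C^m}$ is submultiplicative up to a constant. Expanding the square root shows that $y_r\in\mathcal Y_\delta^s$ for large $L_0$. For $s=\infty$ the same holds after mollification in time.

Write $U^\perp$ for the functions in $C_c^\infty(Q)$ annihilated by $U$.

**Lemma 2.1.** *Let $U$ be causally stabilising for $\mathcal Y_\delta^s$, and let $z_0\in L^2$. There is a bounded family $(z_a)_{a\in\mathcal A}$ in $L^\infty(0,\infty;L^2)$ with*
$$
\langle z_a(t),\psi\rangle=\langle z_0,\psi\rangle+\int_0^t\langle z_a,-A\psi+a\Delta\psi\rangle\,dt'\qquad(\psi\in U^\perp). \tag{3}
$$
*Moreover, $z_a=z_{\tilde a}$ on $(0,t)$ whenever $a=\tilde a$ on $(-\infty,t)$.*

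*Proof.* Mollify $a$ in time with a nonnegative kernel supported in $(0,\epsilon)$. Take the solution assigned to the resulting target and to $\epsilon z_0$, and divide it by $\epsilon$. By property 2, these functions are uniformly bounded in $L^\infty(L^2)$, and the nonlinear terms under the Laplacian are $O(\epsilon)$ in $L^1$ on bounded time intervals. Take weak-* limits as $\epsilon\to0$ along one ultrafilter, the same for all $a$. This gives (3) and preserves causality. ∎

We always use the continuous representative of $\langle z_a(t),\psi\rangle$ given by (3).

**Remark 2.2.** For $u=-\mathcal Fz$ with $\mathcal F:H_n^2\to H_n^{-2}$ continuous, linear and of finite rank, property 1 need not be checked. The limits then solve the linear closed loop. Compactness of $\mathcal F$ gives a Gårding inequality, so these solutions are unique and hence causal.

### 2.2. A barrier

For $0<\sigma<1$ and $|x|<\rho$ define
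$$
W(x)=\exp\big(-\rho\,(1-|x|^2/\rho^2)^{-\sigma/(1-\sigma)}\big),\qquad\vartheta=\nabla\log W,
$$
and extend $W$ by zero. For a slope $\tau\in\mathbb R^d$ put $\mu_\tau=(1+|\tau|^2)^{1/2}$.

With $\omega=1-|x|^2/\rho^2$ we have $\vartheta=-\frac{2\sigma}{1-\sigma}\frac x\rho\,\omega^{-1/(1-\sigma)}$. For $\mu=\mu_{\vartheta(x)}$ this gives $\omega\asymp\mu^{\sigma-1}$ and $|\nabla\vartheta|\le C\mu/(\rho\omega)$. Since $|\nabla\omega|\le2/\rho$, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that
$$
|x'-x|\le c_\varepsilon\rho\,\mu^{\sigma-1}\quad\Longrightarrow\quad|x'|<\rho,\quad|\vartheta(x')-\vartheta(x)|\le\varepsilon\mu. \tag{4}
$$
Large slopes occur only in a thin shell:
$$
|\{x:\mu_{\vartheta(x)}\ge\mu\}|\le C\rho^d\mu^{\sigma-1}. \tag{5}
$$

### 2.3. Wave packets

For each slope we need a localised approximate solution of the adjoint equation that vanishes at its final time.

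**Lemma 2.3.** *There are $c_0\in(0,1)$ and $K_0\ge\sqrt d$ with the following property. Let $\tau\in\mathbb R^d$, $\mu=\mu_\tau$, $n\ge2$ an integer, and $T=n/\mu^4$. There is a real smooth $p$ on $\mathbb R^d\times[0,T]$ with $p(T)=0$ such that, with $g=(\partial_t-A)p$:*

*(i) all $p(t)$ and $g(t)$ lie in a space $V\subset C_c^\infty(B(0,K_0n/\mu))$ of dimension at most $4(n+1)^d$;*

*(ii) $|\nabla^lg|\le C\mu^Ce^{\tau\cdot x-n/4}$ for $l\le m+4$;*

*(iii) $\Delta p\ge1/2$ and $|\nabla^l\Delta p|\le C\mu^l$ for $l\le m$, $|x|_\infty\le c_0/\mu$ and $t\le c_0/\mu^4$.*

*Proof.* We have $Ae^{\zeta\cdot x}=P(\zeta)e^{\zeta\cdot x}$ with $P(\zeta)=(\zeta\cdot\zeta+1)^2-1$. Write $\tau=|\tau|\mathbf e$ with $|\mathbf e|=1$, and take $\zeta=(|\tau|+i\mu)\mathbf e$. Then $|\zeta\cdot\zeta|=1+2|\tau|^2$ and $P(\zeta)=-(1+2|\tau|^2)^2$. For a small $\varepsilon_0=\varepsilon_0(d)$ it follows that
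$$
\operatorname{Re}P(\xi)\le-\mu^4/2,\quad|\xi\cdot\xi|\ge\mu^2/2\qquad\text{for }\xi\in\mathbb C^d,\ |\xi-\zeta|_\infty\le11\varepsilon_0\mu.
$$
For $j\in\{0,\dots,n\}^d$ let $\zeta_j=\zeta+i\varepsilon_0\mu j/n$, and set
$$
q(x,t)=\sum_j2^{-nd}\binom n{j_1}\cdots\binom n{j_d}\frac{e^{\zeta_j\cdot x+P(\zeta_j)t}}{\zeta_j\cdot\zeta_j}.
$$
Then $\partial_tq=Aq$, $\Delta q(0,0)=1$ and $|\nabla^lq|\le C_l\mu^le^{\tau\cdot x-\mu^4t/2}$.

The last bound improves by $e^{-n/4}$ if a coordinate of $\varepsilon_0\mu x/n$ has modulus in $[\pi/2,\pi]$. Suppose this holds for the first coordinate, and call it $\omega$. Up to a factor of modulus $e^{\tau\cdot x}$, the sum over $j_1$ in a derivative of $q$ is
$$
\sum_{j=0}^n2^{-n}\binom nje^{ij\omega}F(j)=\Big(\frac{1+e^{i\omega}}2+\frac{e^{i\omega}}2\,\mathsf d\Big)^nF(0).
$$
Here $\mathsf d$ is the forward difference, and $F$ is holomorphic and bounded by $C_l\mu^le^{-\mu^4t/2}$ within distance $10n$ of $[0,n]$. Cauchy's estimate gives $|\mathsf d^jF(0)|\le10^{-j}\sup|F|$ for $j\le n$. The improvement follows from $2^{-1/2}+1/20<e^{-1/4}$.

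Now take $p=\chi(\varepsilon_0\mu x/n)\,\tilde\chi(t/T)\operatorname{Re}q$. Here $\chi\in C_c^\infty((-\pi,\pi)^d)$ equals one on $[-\pi/2,\pi/2]^d$, and $\tilde\chi$ equals one on $[0,1/2]$ and zero near $1$. Every term of $g$ contains a derivative of a cutoff, which gives (ii).

The real and imaginary parts of $\chi e^{\zeta_j\cdot x}$ and $[A,\chi]e^{\zeta_j\cdot x}$ span a space as in (i), with $K_0=\pi\sqrt d/\varepsilon_0$. For small $c_0$, the cutoffs equal one and all exponents are small on the set in (iii). This proves (iii). ∎

### 2.4. Choice of weights

We shall combine packets at many sites so that their sum annihilates the actuators, while no individual coefficient is small. The weights that permit this are modelled on Forster's rescaling [8]. The last step of the proof is Bang's choice of signs [2].

**Lemma 2.4.** *Let $Y$ be a compact metric space with a probability measure $\mathfrak m$. For each $\alpha$ in a countable set, let $I_\alpha,J_\alpha$ be finite and let $E_\alpha\subset\mathbb R^{I_\alpha\times J_\alpha}$ be a subspace of codimension at most $N_\alpha$. For $i\in I_\alpha$, $j\in J_\alpha$, let $f_{ij}\ge0$ be continuous on $Y$, and put $f_i=\sum_jf_{ij}$. Suppose that*
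$$
\mathfrak m\{f_i>0\}\le\pi_\alpha\quad(i\in I_\alpha),\qquad\sum_\alpha N_\alpha\pi_\alpha\le1/2.
$$
*Then there is a probability measure $\theta$ on $Y$ such that the weights $w_{ij}=(\int f_{ij}\,d\theta)^{1/2}$ and $w_i=(\int f_i\,d\theta)^{1/2}$ have the following property. For all $\alpha$ and $\beta\in[0,\infty)^{I_\alpha}$ there is $b\in\mathbb R^{I_\alpha\times J_\alpha}$ with*
$$
|b|_2\le|\beta|_2,\qquad(w_{ij}b_{ij})\in E_\alpha,\qquad\Big|\sum_jw_{ij}b_{ij}\Big|\ge\tfrac12\beta_iw_i\quad(i\in I_\alpha).
$$

*Proof.* Regard the sets $I_\alpha$ as disjoint. For given $\theta$ and $\alpha$, let $\Pi$ be the orthogonal projection onto $\{b:(w_{ij}b_{ij})\in E_\alpha\}$. If $w_i>0$, let $e_i$ be the unit vector with entries $w_{ij}/w_i$ in row $i$ and zero elsewhere. These vectors are orthonormal, so
$$
\sum_{i\in I_\alpha,\ w_i>0}(1-|\Pi e_i|^2)\le N_\alpha. \tag{6}
$$
Define
$$
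S_i(\theta)=\inf_{\xi\in E_\alpha^\perp}\sum_{i',j}w_{i'j}^2(\delta_{ii'}-\xi_{i'j})^2.
$$
This equals $w_i^2|\Pi e_i|^2$, or zero if $w_i=0$. As an infimum of continuous linear functions of $\theta$, it is concave and upper semicontinuous.

We seek $\theta$ with $S_i\ge w_i^2/2$ for all $i$. By compactness it suffices to treat finitely many $i$. By the minimax theorem [16], it then suffices to find, for given $\lambda_i\ge0$, one $\theta$ with $\sum\lambda_i(S_i-w_i^2/2)\ge0$.

Let $f=\sum\lambda_if_i$. If $f$ has a zero, take the Dirac mass there. Otherwise take $d\theta=\gamma f^{-1}d\mathfrak m$, with normalising constant $\gamma$. Then $\sum\lambda_iw_i^2=\gamma$, and $\lambda_iw_i^2\le\gamma\pi_\alpha$ for $i\in I_\alpha$. By (6),
$$
\sum_i\lambda_i(S_i-w_i^2/2)\ge\gamma\Big(\frac12-\sum_\alpha N_\alpha\pi_\alpha\Big)\ge0.
$$

We thus obtain $\theta$ with $|\Pi e_i|^2\ge1/2$ whenever $w_i>0$. Choose signs that maximise the length of $b=\sum\pm\beta_i\Pi e_i$. Comparison with a single change of sign gives $|b\cdot e_i|\ge\beta_i|\Pi e_i|^2$, which proves the claim. ∎

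### 2.5. Test functions

Suppose that $U$ is causally stabilising for $\mathcal Y_\delta^\infty$ and that $N=\dim U|_Q<\infty$. Take $\sigma=1/2$, $\varepsilon=1/(64K_0)$ and $\rho=C_1L$, with $C_1$ chosen below. Let $Q$ have radius at least $2\rho$, and let $Y$ be the closed concentric ball of half the radius. We derive a contradiction from
$$
N\le c\,|Y|\,L^{-4d}. \tag{7}
$$

**Slopes.** Choose a set of slopes $\tau$ such that the balls $B(\tau,\varepsilon\mu_\tau)$ cover $\mathbb R^d$, with at most $C$ slopes in each dyadic range of $\mu_\tau$. Let $(\eta_\tau)$ be a subordinate continuous partition of unity. Let $0\le\tilde\eta_\tau\le1$ be continuous, equal to one on $B(\tau,2\varepsilon\mu_\tau)$ and zero outside $B(\tau,3\varepsilon\mu_\tau)$. Put
$$
n_\tau=\lceil16L(1+\log\mu_\tau)\rceil,\quad r_\tau=K_0n_\tau/\mu_\tau,\quad f_\tau=W^2\tilde\eta_\tau(\vartheta),\quad f_{\tau\tau'}=f_\tau\,\eta_{\tau'}(\vartheta).
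$$
The set $J_\tau=\{\tau':f_{\tau\tau'}\not\equiv0\}$ has at most $C$ elements, and they satisfy $1/2\le\mu_{\tau'}/\mu_\tau\le2$. For large $C_1$ we claim that
$$
f_{\tau\tau'}(x)\,e^{2\tau\cdot(x'-x)}\le e^{n_\tau/4}f_{\tau'}(x')\qquad\text{if }|x'-x|\le2r_\tau. \tag{8}
$$
Suppose that the left side is positive. Since $r_\tau\le CL\mu_\tau^{-1/2}$, we may use (4) with $\varepsilon/2$. It gives $\tilde\eta_{\tau'}(\vartheta(x'))=1$, and $|\vartheta-\tau|\le4\varepsilon\mu_\tau$ on the segment from $x$ to $x'$. Integration along the segment gives $W(x)e^{\tau\cdot(x'-x)}\le e^{n_\tau/8}W(x')$, and (8) follows.

**Sites.** For each slope consider the lattice $(c_0/\mu_\tau)\mathbb Z^d$. Let $\Box_x$ be the open cube of half side $c_0/\mu_\tau$ about a lattice point $x$. Take a partition of unity by rescaled translates $\chi_x\in C_c^\infty(\Box_x)$ of one function. Split the lattice into at most $Cn_\tau^d$ cosets, each with spacing larger than $4r_\tau$.

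A *type* $\alpha$ is a slope together with one coset. Let $\chi_\alpha$ be the sum of the $\chi_x$ over that coset. Let $I_\alpha$ be the set of its points $x$ with $f_\tau(x-y)>0$ for some $y\in Y$. By (8), these points satisfy $B(x,2r_\tau)\subset Q$.

**Constraints.** Let $V_\tau$ be the space from Lemma 2.3 with $n=n_\tau$. Define $E_\alpha\subset\mathbb R^{I_\alpha\times J_\tau}$ by requiring
$$
\chi_{\alpha'}\sum_{x\in I_\alpha}c_{x\tau'}\,v(\cdot-x)\in U^\perp \tag{9}
$$
for all $v\in V_\tau$, all $\tau'\in J_\tau$ and all types $\alpha'$ of slope $\tau'$. Its codimension is at most $N_\alpha=CNn_\tau^{2d}$.

We apply Lemma 2.4 to the functions $y\mapsto f_{\tau\tau'}(x-y)$ and normalised Lebesgue measure on $Y$. By (5), we can take $\pi_\alpha=C\rho^d\mu_\tau^{-1/2}/|Y|$. Under (7),
$$
\sum_\alpha N_\alpha\pi_\alpha\le\frac{CNL^{4d}}{|Y|}\sum_{j\ge0}(1+j)^{3d}2^{-j/2}\le\frac12.
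$$
Denote the resulting weights by $w_{\tau\tau'}(x)$ and $w_\tau(x)$. They are at most one. Integrating (8) against $\theta$ gives
$$
w_{\tau\tau'}(x)\,e^{\tau\cdot(x'-x)}\le e^{n_\tau/8}w_{\tau'}(x')\qquad\text{if }|x'-x|\le2r_\tau. \tag{10}
$$

Let $\mathcal K_\alpha$ be the set of $\psi=\sum_{x\in I_\alpha}\psi_x\in U^\perp$ with
$$
\psi_x\in C_c^\infty(\Box_x),\qquad\|\psi_x\|_{C^{m+4}}\le\beta_xw_\tau(x),\qquad\sum_x\beta_x^2\le1.
$$
These sets are uniformly bounded in $L^2$.

At least one of them is nontrivial. Take $y\in\operatorname{supp}\theta$ and $\tau$ with $\eta_\tau(0)>0$. By (8), $w_\tau(x)>0$ at a lattice point $x$ nearest to $y$. The space $C_c^\infty(\Box_x)\cap U^\perp$ has infinite dimension.

### 2.6. Conclusion of the proof

Apply Lemma 2.1 with a nonzero $z_0$ from one of the sets $\mathcal K_\alpha$. Then
$$
\mathcal M=\sup\{|\langle z_a(t),\psi\rangle|:a\in\mathcal V,\ t\ge0,\ \psi\in\textstyle\bigcup_\alpha\mathcal K_\alpha\}
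$$
is positive and finite. We show that $\mathcal M\le\mathcal M/2$.

Fix $a$, $t_0$ and $\psi\in\mathcal K_\alpha$. Let $\tau$ be the slope of $\alpha$, and let $\mu,n,T,p,g$ be the corresponding objects from Lemma 2.3. Set $\Lambda=C_2\mu^{C_2}e^L$. Lemma 2.4 gives an element $c_{x\tau'}=\Lambda w_{\tau\tau'}(x)b_{x\tau'}$ of $E_\alpha$, with $|b|_2\le1$, whose row sums $c_x$ satisfy
$$
|c_x|\ge\tfrac12\Lambda\|\psi_x\|_{C^{m+4}}.
$$

Choose a smooth $\chi_0$ with $\chi_0(0)=1$ that vanishes on $[c_0/2,\infty)$. For $0\le t\le T$ define
$$
\Psi=\chi_0(\mu^4t)\psi,\qquad\Phi_\pm=\Psi\pm\sum_xc_xp(\cdot-x),\qquad a_\pm=-\frac{(\partial_t-A)\Psi}{\Delta\Phi_\pm},
$$
with $a_\pm=0$ off the support of $\Psi$.

The packets have disjoint supports. By Lemma 2.3(iii), $|\Delta\Phi_\pm|\ge|c_x|/4$ on the part of $\operatorname{supp}\Psi$ over $\Box_x$. Hence $\|a_\pm\|_{C^m}\le C\mu^C/\Lambda\le e^{-L}$ for large $C_2$. Summing (9) over $\alpha'$ shows that $\Phi_\pm$ takes values in a finite-dimensional subspace of $U^\perp$. Furthermore,
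$$
\Phi_\pm(T)=0,\qquad(\partial_t-A+a_\pm\Delta)\Phi_\pm=\pm G,\qquad G=\sum_xc_xg(\cdot-x).
$$

Replace $a$ after time $t_0$ by $a_\pm(\cdot-t_0)$, extended by zero, and call the resulting solutions $z_\pm$. Causality and (3) give
$$
\langle z_a(t_0),\Phi_\pm(0)\rangle=\mp\int_0^T\langle z_\pm(t_0+t),G(t)\rangle\,dt. \tag{11}
$$

To estimate the right side, write $G=\sum_{\alpha'}G_{\alpha'}$ with
$$
G_{\alpha'}=\chi_{\alpha'}\sum_xc_{x\tau'}\,g(\cdot-x).
$$
There are at most $Cn^d$ terms, and each lies in $U^\perp$ by (9). A cube $\Box_{x'}$ of type $\alpha'$ meets at most one packet, whose centre satisfies $|x-x'|\le2r_\tau$. Each packet meets at most $C$ such cubes. By Lemma 2.3(ii) and (10),
$$
\|\chi_{x'}c_{x\tau'}g(\cdot-x)\|_{C^{m+4}}\le C\mu^C\Lambda e^{-n/8}\,|b_{x\tau'}|\,w_{\tau'}(x').
$$
Thus $G_{\alpha'}(t)\in C\mu^C\Lambda e^{-n/8}\mathcal K_{\alpha'}$.

Finally, average the two identities (11). Since $\Phi_+(0)+\Phi_-(0)=2\psi$ and $T\le n$,
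$$
|\langle z_a(t_0),\psi\rangle|\le Cn^{d+1}\mu^Ce^{L-n/8}\mathcal M.
$$
We have $e^{-n/8}\le e^{-2L}\mu^{-2L}$. For large $L_0$ the right side is therefore at most $\mathcal M/2$, for every $\mu\ge1$. This contradiction rules out (7), and undoing the scaling proves Theorem 1.3. ∎

## 3. Proof of Theorem 1.4

The target can no longer change abruptly. We therefore alter it slightly before the weighted error peaks, so late that the response of the control cannot reach the peak in time. Throughout this section,
$$
\sigma=8/(s+4)\in(4/s,1).
$$

### 3.1. Local estimates

For $\tau\in\mathbb R^d$ and $\mu=\mu_\tau$, let $D=(\nabla_X-\tau/\mu)^2$ and $\mathcal L=D^2+2\mu^{-2}D$. We consider
$$
\partial_Sw+\mathcal Lw=D(bw+F),\qquad S>S_0,\qquad|b|\le1. \tag{12}
$$
The kernel $G_S$ of $e^{-S\mathcal L}$ satisfies the standard bounds [9, Chapter 9]
$$
|\nabla^lG_S(X)|\le C_lS^{-(d+l)/4}\exp\big(CS-c|X|^{4/3}S^{-1/3}\big),
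$$
uniformly in $\tau$. We use them with exponential weights, in the manner of Davies [6]. Write $B_r=B(0,r)$.

**Lemma 3.1.** *The following hold uniformly in $\tau$ and $b$.*

*(i) If $F=0$ and the initial value is smooth, a solution in $L^\infty(L^2)$ is Hölder continuous in the spatial interior, up to the initial time. Its local supremum and Hölder norms are controlled by its local $L^\infty(L^2)$ norm and the initial value.*

*(ii) If $w$ is a bounded solution on $B_{2r}$, $r\ge1$, with $w(S_0)=0$, then*
$$
\sup_{B_r}|w(S)|\le Ce^{C_3(S-S_0)}\big(\sup|F|+e^{-r/2}\sup|w|\big).
$$

*(iii) If $F$ is supported in $B_1$, the bounded solution on $\mathbb R^d$ with $w(S_0)=0$ satisfies $|w|\le Ce^{C_3(S-S_0)-|X|}\sup|F|$.*

*Proof.* Let $\chi\in C_c^\infty(B_{2r})$ equal one on $B_{3r/2}$. On $\mathbb R^d$ we have
$$
(\partial_S+\mathcal L)(\chi w)=D(b\chi w)+\sum_{l\le3}\nabla^l\cdot F_l,\qquad|F_l|\le C\big(|F|+\mathbf 1_{|X|\ge3r/2}|w|\big).
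$$
Apply Duhamel's formula. Young's inequality on nested balls improves $L^2$ to $L^4$ and then to $L^\infty$. Since at most three derivatives fall on the kernel, Hölder continuity follows. This gives (i).

Next, $\int|\nabla^lG_S|e^{|X|}dX\le CS^{-l/4}e^{CS}$. The singular Grönwall inequality, in the supremum norm with weight $e^{-\operatorname{dist}(X,B_r)}$, gives (ii). Without the cutoff, the weight $e^{|X|}$ gives (iii). ∎

The symbol $\ell$ of $\mathcal L$ satisfies
$$
-\operatorname{Re}\ell(\xi)=\mu^{-4}+4(\tau\cdot\xi/\mu)^2-(1-|\xi|^2)^2.
$$
Put $\beta=|\tau|^2/\mu^2$. The maximum is $\lambda=1+2\beta+5\beta^2\in[1,8]$. It is attained at a vector $\xi_0$ parallel to $\tau$ with $|\xi_0|^2=1+2\beta$, where the symbol $D(\xi_0)$ has real part $-1-\beta$. For $n\ge1$ it follows that
$$
0\le\operatorname{Re}\ell(\xi)+\lambda\le1/n,\quad|D(\xi)|\ge1/2,\quad|\xi|\le2\qquad\text{if }|\xi-\xi_0|\le c/\sqrt n. \tag{13}
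$$
Plancherel's theorem also gives
$$
\|e^{-S(\mathcal L+\lambda)}D\|_{L^2\to L^2}\le C(1+S^{-1/2}). \tag{14}
$$

### 3.2. An admissible pulse

Let $\phi\ge0$ be an even Schwartz function with integral one and compactly supported Fourier transform. Let $0\le\chi_1\le1$ be a cutoff of Gevrey order $s'=s/2-1>1$, equal to one on $[-1,1]$ and supported in $[-2,2]$.

**Lemma 3.2.** *The function $g(t)=e^{\lambda\mu^4t}\phi(\mu^4t)\chi_1(\mu^{4-\sigma}t)$ equals $k*h$ for a smooth $h$ with $\operatorname{supp}h\subset\operatorname{supp}g$ and $|h|\le e^{C\mu^\sigma}$. Here $C$ also depends on $\phi$.*

*Proof.* The Laplace transform of $k$ is $1/\Gamma$, where
$$
\Gamma(\zeta)=\prod_{j\ge1}(1+4\zeta/j^s)=\sum_j\Gamma_j\zeta^j.
$$
Since $|\Gamma(\zeta)|\le e^{C|\zeta|^{1/s}}$, Cauchy's estimate gives $\Gamma_j\le C^j(j!)^{-s}$. By Leibniz' rule,
$$
|g^{(j)}|\le C^{j+1}e^{16\mu^\sigma}\big(\mu^{4j}+\mu^{(4-\sigma)j}(j!)^{s'}\big).
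$$
Hence $h=\sum_j\Gamma_jg^{(j)}$ converges with all derivatives, $k*h=g$, and
$$
|h|\le Ce^{16\mu^\sigma}\big(\exp(C\mu^{4/s})+\exp(C\mu^{(4-\sigma)/(s-s')})\big).
$$
It remains to note that $4/s<\sigma=(4-\sigma)/(s-s')$. ∎

### 3.3. Conclusion of the proof

Suppose that $U$ vanishes on $Q\supset B_{2\rho}$, where $\rho=C_1L$, and is causally stabilising for $\mathcal Y_\delta^s$. Apply Lemma 2.1 with $z_0=1$. Each $z_a$ solves (2) in $Q$ with $u=0$. By Lemma 3.1(i) with $\tau=0$,
$$
\mathcal M=\sup\{W(x)|z_a(x,t)|:a\in\mathcal A,\ |x|<\rho,\ t\ge0\}
$$
is positive and finite. Choose $a=k*v$ and $(x_0,t_0)$ with $W(x_0)|z_a(x_0,t_0)|\ge\mathcal M/2$.

**Step 1: rescaling.** Let $\tau=\vartheta(x_0)$ and $\mu=\mu_\tau$. Put
$$
X=\mu(x-x_0),\qquad S=\mu^4(t-t_0),\qquad Z=\pm\mathcal M^{-1}W(x_0)e^{\tau\cdot(x-x_0)}z_a,
$$
with the sign chosen so that $Z(0,0)\ge1/2$. Then $Z$ solves (12) with $b=\mu^{-2}a$ and $F=0$. Set
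$$
n=8L\mu^\sigma,\qquad r=(8C_3+2)n,\qquad S_0=\max(-2\mu^\sigma,-\mu^4t_0).
$$
Use (4) with the constant $\varepsilon=n/(16r)$. For large $C_1$, every member of the family, rescaled in this same way, satisfies
$$
|Z|\le e^{\varepsilon|X|}\le e^{n/8}\qquad\text{on }B_{2r}\text{ at all times}. \tag{15}
$$

The initial value is a bounded multiple of $e^{\tau\cdot X/\mu}$. By Lemma 3.1(i), there is $c_1\in(0,1)$, independent of $L$ and $\mu$, such that $Z\ge1/3$ on
$$
\mathcal C=\{|X|\le c_1,\ |S|\le c_1,\ S\ge S_0\}.
$$
Decrease $c_1$ so that $\operatorname{Re}e^{S(\ell(\xi)+\lambda)-i\xi\cdot X}\ge1/2$ on $\mathcal C$ for $|\xi|\le2$. Fix $\phi$ with $\int_{|S|>c_1}\phi\le10^{-3}$, and fix $0\le\chi\in C_c^\infty(B_{c_1})$ with integral one.

**Step 2: two continuations.** Let $a_1=\mu^2e^{-n/2}\chi(X)g(t-t_0)$. By Lemma 3.2, $a_1=k*v_1$, where $v_1$ is supported in $|S|\le2\mu^\sigma$. For large $L_0$,
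$$
\|v_1\|_{C^m}\le C\mu^{m+2}e^{C\mu^\sigma-n/2}\le e^{-n/4-L}.
$$
Define $v_\pm=v$ for $S<-2\mu^\sigma$, and $v_\pm=(1-e^{-n/4})v\pm v_1$ afterwards. Then $v_\pm\in\mathcal V$. The coefficients $a_\pm=k*v_\pm$ have the form $a'\pm a_1$, with $|a'|\le e^{-L}$ and $|a_\pm-a|\le2e^{-n/4}$.

The rescaled solutions $Z_\pm$ agree with $Z$ at $S_0$, by causality or by the initial condition. The differences $Z_\pm-Z$ solve (12) with $F=\mu^{-2}(a_\pm-a)Z_\pm$. Lemma 3.1(ii) and (15) give
$$
|Z_\pm-Z|\le Ce^{3C_3\mu^\sigma-n/8}\le1/12\qquad\text{on }\mathcal C.
$$
In particular, $Z_\pm\ge1/4$ on $\mathcal C$.

**Step 3: an upper bound.** The difference $Z_+-Z_-$ solves (12) on $B_{2r}$ with zero initial value and
$$
b=\mu^{-2}a',\qquad F=e^{-n/2}\chi(X)\,e^{\lambda S}\phi(S)\chi_1(\mu^{-\sigma}S)\,(Z_++Z_-).
$$
Let $w$ solve the same problem on $\mathbb R^d$, with $b$ extended by zero. We work on $[S_0,n]$, an interval of length at most $2n$.

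Since $|F|\le1$ for large $L_0$, Lemma 3.1(iii) gives $|w|\le Ce^{2C_3n-|X|}$. Part (ii) and the choice of $r$ then give $|w-(Z_+-Z_-)|\le C$ on $B_r$. Using (15) inside $B_r$ and the decay outside, we obtain
$$
\|w(n)\|\le Cn^{d/2}e^{n/8}. \tag{16}
$$

**Step 4: a lower bound.** Let $w^0$ be the solution with the same $F$ and $b=0$. Its Fourier transform at time $n$ is
$$
D(\xi)\,e^{-n\ell(\xi)-n/2}\iint_{S\ge S_0}e^{S(\ell(\xi)+\lambda)-i\xi\cdot X}\chi(X)\phi(S)\chi_1(\mu^{-\sigma}S)(Z_++Z_-)\,dX\,dS.
$$
Let $\xi$ be as in (13). The set $\mathcal C$ contributes at least $0.12$ to the real part of the integral. The rest has modulus at most $4e\cdot10^{-3}$. Plancherel's theorem yields
$$
\|w^0(n)\|\ge c\,n^{-d/4}e^{\lambda n-n/2}.
$$

Write $[w]=\sup_{S_0\le S\le n}e^{-\lambda S}\|w(S)\|$. Duhamel's formula, (14) and $\phi\in L^1\cap L^\infty$ give
$$
[w^0]\le Ce^{-n/2},\qquad[w-w^0]\le Cn\mu^{-2}e^{-L}[w].
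$$
Since $d\le3$, we have $n^{1+d/4}\mu^{-2}e^{-L}\le(8L)^{7/4}e^{-L}$, which is small for large $L_0$. As $\lambda\ge1$, it follows that
$$
\|w(n)\|\ge\tfrac12\|w^0(n)\|\ge c\,n^{-d/4}e^{n/2}.
$$
This contradicts (16) for large $L_0$ and proves Theorem 1.4. ∎

## 4. Construction of feedback laws

We return to the original variables and prove Theorem 1.5. For $y_r\in\mathcal Y_\delta^\infty$, estimate (16) of [7] gives
$$
-\nabla\big(\varphi(y_r+z)-\varphi(y_r)\big)\cdot\nabla z\le\tfrac34|\nabla y_r|^2z^2+3|y_r||\nabla y_r||z||\nabla z|+|\nabla z|^2\le\tfrac1{2\nu}z^2+\tfrac32|\nabla z|^2.
$$
Together with $\|\nabla z\|^2\le\|z\|\|\Delta z\|$, this implies
$$
\tfrac d{dt}\|z\|^2+\nu\|\Delta z\|^2\le\tfrac4\nu\|z\|^2+2\langle u,z\rangle. \tag{17}
$$
Such inequalities are derived for Galerkin approximations and then passed to the limit as in [7, Section 2].

For the controls below, weak solutions are unique. The difference of two solutions has mean zero, so it can be tested with its inverse Laplacian. Then $\varphi'\ge-1$ and Grönwall's inequality apply. In particular, the static laws below are causal.

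### 4.1. Control in the whole domain

This case follows the argument of [7]. Let $\Pi$ project onto the Neumann eigenfunctions of $-\Delta$ with eigenvalues at most $4/\nu$. By Weyl's law its rank is at most $C_\Omega\nu^{-d/2}$, and
$$
\tfrac\nu2\|\Delta z\|^2\ge\tfrac8\nu\big(\|z\|^2-\|\Pi z\|^2\big). \tag{18}
$$
For $u=-\frac4\nu\Pi z$ we obtain $\frac d{dt}\|z\|^2+\frac\nu2\|\Delta z\|^2+\frac4\nu\|z\|^2\le0$. This proves (a).

### 4.2. Gaps of logarithmic width

Let $J=\lceil1/(M\sqrt\nu)\rceil$. By the inequalities of Chebyshev and Markov, cosine polynomials of degree at most $J$ satisfy $\|q\|_\infty\le e^{CJ}\|q\|_{L^1(-\pi/2,\pi/2)}$. The Hahn–Banach theorem gives an even $2\pi$-periodic function $\Theta_0$, bounded by $e^{CJ}$ and zero where the cosine is negative, with mean one and vanishing Fourier coefficients of orders $1,\dots,J$.

Put $\Theta(x)=\Theta_0(2\pi Mx_1)$ and $\Theta_*=\|\Theta\|_\infty\ge1$. A product of two functions in the range of $\Pi$ has frequencies at most $4/\sqrt\nu<2\pi M(J+1)$ in $x_1$. Hence $\Pi\Theta\Pi=\Pi$.

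Take $u=-\frac4\nu\Theta\Pi z$. From (17), (18) and Young's inequality,
$$
\tfrac d{dt}\|z\|^2+\tfrac\nu2\|\Delta z\|^2+\tfrac2\nu\|z\|^2\le\tfrac{16}\nu\Theta_*^2\|\Pi z\|^2.
$$
Next test (1) with $\Pi z$, and write the nonlinearity as $-z+3y_r^2z+3y_rz^2+z^3$. We use $\nu\alpha^2-\alpha\ge-1/(4\nu)$ for each eigenvalue $\alpha$, and $\|\Delta\Pi z\|\le\frac4\nu\|\Pi z\|$. As long as $\|z\|\le1$, this gives
$$
\tfrac d{dt}\|\Pi z\|^2+\tfrac6\nu\|\Pi z\|^2\le\tfrac{96}\nu\delta^4\|z\|^2+C_\nu\|z\|\|z\|_{H^2}^2.
$$
The hypotheses of (b) ensure that $288\Theta_*^2\delta^4\le1$. Thus $E=\|z\|^2+3\Theta_*^2\|\Pi z\|^2$ satisfies
$$
\tfrac d{dt}E+\tfrac\nu2\|\Delta z\|^2+\tfrac1\nu\|z\|^2\le C_{\nu,\delta}\|z\|\|z\|_{H^2}^2.
$$
For small initial errors the right side is absorbed, which proves (b).

### 4.3. Gevrey targets of order below four

We now predict the target by a Taylor polynomial and compare the prediction error with the cost of fast control. Constants in this subsection may also depend on $\nu,\Omega,Q$.

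Carleman estimates for fourth-order parabolic equations are given in [10]. We need a cost exponent arbitrarily close to $1/3$, which we derive from Trèves' identity [17].

**Lemma 4.1.** *Let $\gamma>1/3$, let $T>0$ be sufficiently small, and put $\tau=T^{-\gamma}$. For every $\hat a$ with $|\hat a|\le2$ and every $z_0\in L^2$, there is a control vanishing on $Q$ such that the solution of*
$$
\partial_t\hat z+\nu\Delta^2\hat z=\Delta(\hat a\hat z)+u,\qquad\hat z(0)=z_0,
$$
*in the weak form tested with $H_n^2$, satisfies*
$$
\|\hat z(T)\|\le e^{-\tau}\|z_0\|,\qquad\|u\|_{L^2(0,T;L^2)}\le e^{C\tau}\|z_0\|.
$$

*Proof.* Choose a ball $Q'$ with $Q\Subset Q'\Subset\Omega$, and translate so that $x_1\ge1$ on $Q'$. Let
$$
\psi(t)=\cosh(\varepsilon\tau^3t),\qquad\Phi=\tau x_1^2/2-\psi(t).
$$
For a small constant $\varepsilon$, all $\tau\ge2$ and all $p\in C_c^\infty(Q'\times\mathbb R)$, we claim that, in space-time norms,
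$$
\tau^6\|e^\Phi p\|^2+\tau^3\|e^\Phi\Delta p\|^2\le C\|e^\Phi(\partial_t+\nu\Delta^2)p\|^2. \tag{19}
$$

Put $v=e^\Phi p$, $D=\partial_1-\tau x_1$ and $N=D^2+\sum_{i\ge2}\partial_i^2$. The conjugated operator is $\mathcal P=\partial_t+\psi'+\nu N^2$. Since $[D^*,D]=2\tau$, Leibniz' rule gives Trèves' identity
$$
\|f(D)v\|^2=\sum_{j\ge0}\frac{(2\tau)^j}{j!}\|f^{(j)}(D^*)v\|^2
$$
for $f(D)=N$ and $f(D)=N^2$. The time and space parts of $\mathcal P$ commute. Expanding $\|\mathcal Pv\|^2-\|\mathcal P^*v\|^2$ therefore yields
$$
\|\mathcal Pv\|^2+2\iint\psi''v^2\ge2\nu^2\tau\|4D^*N^*v\|^2+2\nu^2\tau^2\|(4N^*+8D^{*2})v\|^2.
$$

For functions supported in $Q'$ we have $\|D^*w\|^2\ge\tau^2\|w\|^2/2$. The right side thus controls $\tau^3\|N^*v\|^2$ and $\tau^2\|D^{*2}v\|^2$. The identity for $f(D)=N$ then gives
$$
I:=\tau^6\|v\|^2+\tau^3\|Nv\|^2+\tau^3\|N^*v\|^2\le C\|\mathcal Pv\|^2+C\iint\psi''v^2.
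$$
To absorb the last term, test $\mathcal Pv$ with $\tanh(\varepsilon\tau^3t)v$:
$$
\iint\psi'\tanh(\varepsilon\tau^3t)\,v^2\le\varepsilon\tau^3\|v\|^2+\|Nv\|\|N^*v\|+\|\mathcal Pv\|\|v\|.
$$
Since $\psi''\le\varepsilon\tau^3\psi'\tanh(\varepsilon\tau^3t)+\varepsilon^2\tau^6$, we obtain $\iint\psi''v^2\le C\varepsilon(I+\|\mathcal Pv\|^2)$. This proves (19).

Now let $p$ solve the time-reversed adjoint equation $\partial_tp+\nu\Delta^2p=\hat a\Delta p$ on $(-T/2,T/2)$. Let $\mathcal O$ be its $L^2$ norm over $(\Omega\setminus Q)\times(-T/2,T/2)$. Multiply $p$ by a cutoff in $C_c^\infty(Q')$ equal to one near $\overline Q$, and by a cutoff supported in $|t|\le3T/8$ equal to one for $|t|\le T/4$. By density, (19) applies to the product.

The term containing $\hat a\Delta$ is absorbed for large $\tau$. The spatial commutators are supported away from $\overline Q$, so interior parabolic estimates bound them by $CT^{-C}\mathcal O$. The derivative of the time cutoff carries a weight at most $\exp(C\tau-\cosh(\varepsilon\tau^3T/4))$. Since $\gamma>1/3$, this hyperbolic cosine exceeds any fixed multiple of $\tau$ as $T\to0$.

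On $|t|\le\tau^{-3}$ the weight is bounded below, and the energy estimate gives $\|p(T/2)\|\le C\|p(t)\|$. Altogether,
$$
\|p(T/2)\|\le e^{C\tau}\mathcal O+e^{-\tau}\|p(-T/2)\|.
$$
The Hahn–Banach theorem turns this inequality into the asserted control. ∎

*Proof of Theorem 1.5(c).* Fix $1/3<\gamma<1/(s-1)$, which is possible because $s<4$. The coefficient $a=\varphi'(y_r)$ satisfies $|a|\le1$ and $|\partial_t^ja|\le C^{j+1}(j!)^s$. Let $\hat a$ be its Taylor polynomial in time at $0$, of degree $\lfloor cT^{-1/(s-1)}\rfloor$. Then
$$
|a-\hat a|\le C\exp(-cT^{-1/(s-1)})\qquad\text{on }[0,2T].
$$

Apply the control of Lemma 4.1 to (1) on $[0,T]$, and no control on $[T,2T]$. By (17), the norm of $z$ in $L^\infty(L^2)\cap L^2(H^2)$ is at most $R_T=Ce^{C\tau}\|z_0\|$. Assume that $R_T\le1$.

The difference $z-\hat z$ solves the linear equation with zero initial value and source $\Delta f$, where $f=(a-\hat a)z+3y_rz^2+z^3$. Using $\|z\|_{L^6}^2\le C\|z\|\|z\|_{H^2}$, we get
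$$
\|f\|_{L^1(L^2)}\le C\exp(-cT^{-1/(s-1)})R_T+CR_T^2.
$$
Since $\|e^{-t\nu\Delta^2}\Delta\|_{L^2\to L^2}\le Ct^{-1/2}$, the same bound holds for $\|z-\hat z\|_{L^1(L^2)}$ when $T$ is small. By (17) and uniqueness,
$$
\|z(2T)\|\le\frac CT\int_T^{2T}\|z\|\,dt\le Ce^{-\tau}\|z_0\|+\frac CT\Big(\exp(-cT^{-1/(s-1)})R_T+R_T^2\Big).
$$

Because $\gamma<1/(s-1)$, we can first choose $T$ and then $\eta$ so that $\|z(2T)\|\le\|z_0\|/2$ whenever $\|z_0\|\le\eta$. Repeat the construction on consecutive intervals of length $2T$. Each control uses only the error and the derivatives of the target at the start of its interval. The resulting law is causal, satisfies property 2, and gives exponential decay. ∎

## 5. Discretisation

The stability result of [7] carries over to discrete schemes. The lower bounds use arbitrarily fine scales and need not carry over.

Let $d=1$ and let $\Delta_h$ be the three-point Neumann Laplacian on a fixed uniform grid. Consider
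$$
\dot z=-\nu\Delta_h^2z+\Delta_h(a(t)z)+u_1e_1+u_2e_2,\qquad|a_j(t)|\le1.
$$
This includes the semidiscrete form of (1) as long as $|y_r|,|z|\le1/2$. In the variables $\xi_j=\kappa^jz_j$, the system matrix is $-\kappa^2\nu h^{-4}\mathsf S^2+O(\kappa)$ as $\kappa\to\infty$, uniformly in $a$. Here $\mathsf Se_j=e_{j+1}$ is the shift.

The pair $(\mathsf S^2,[e_1,e_2])$ is controllable. Choose a feedback that makes $-\nu h^{-4}\mathsf S^2$ stable, and multiply it by $\kappa^2$. For large $\kappa$, its quadratic Lyapunov function absorbs the $O(\kappa)$ terms.

On each such grid, two adjacent actuators with mesh-dependent gains therefore stabilise all these targets locally. For the differential equation, Theorem 1.3 requires of order $\nu^{-1/2}$ actuators.
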